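\documentclass[12pt]{article}

\usepackage{url}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\pone}{\mathcal{P}_1}
\newcommand{\ptwo}{\mathcal{P}_2}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\He}{He}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Discrete Voronoi Games in Unbounded Dimension:\\
Asymptotically Optimal Polynomial-Time Strategies\\ under Randomized ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the one-round discrete Voronoi game $VG(k,l)$ on $n$ users in $\R^d$, player $\pone$ opens $k$ facilities, player $\ptwo$ answers with $l$ facilities, and each user goes to the nearest one. Results on committee selection imply that, in every dimension, some placement holds $\ptwo$ to $O(l\,n/k)$ users. We study what $\pone$ can guarantee in polynomial time when $d$ is part of the input. For each fixed $k$, we give a randomized polynomial-time algorithm that holds $\ptwo$ to
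$$(1+o(1))\,\frac{l}{2\ln k}\,n$$
users, where $o(1)$ tends to zero as $k$ grows. The degree of the polynomial does not depend on $k$. Assuming the randomized Exponential Time Hypothesis, we prove that this bound is optimal for $l\le 2\ln k$, including its leading constant. Under the same hypothesis, $\pone$ needs $e^{(1+o(1))l}$ facilities to compute a winning placement in polynomial time, although a winning placement with $O(l)$ facilities always exists. We also give a randomized polynomial-time approximation algorithm for $\pone$ in $VG(k,1)$, for every $k\ge2$, whose factor is an absolute constant.
\end{abstract}

\section{Introduction}\label{sec:intro}

Competitive facility location, which goes back to Hotelling~\cite{hotelling}, asks where a firm should settle when it knows that a rival will follow. \emph{Voronoi games}~\cite{ahn,cheong} are a geometric model for this question. In their discrete form, due to Banik, Bhattacharya and Das~\cite{bbd}, the market is a finite set of users, and each user patronizes the nearest facility. The same game describes an election in which voters and platforms are points, with one coordinate for each issue. In that reading there is no reason for the dimension to be small.

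Banik, De Carufel, Maheshwari and Smid~\cite{bdms} asked what share of the users the first player can secure with a strategy that is fast to compute, and how many facilities such a strategy needs in order to win. They obtained bounds in two and three dimensions from weak $\epsilon$-nets. Against one rival facility, their general strategy loses $42n/k$ users in the plane and $420n/k$ users in space. It covers a ball by narrow cones, so its constant grows exponentially with the dimension. They left the case of several rival facilities open.

We consider both of their questions in unbounded dimension and for any number of rival facilities. Under a standard complexity assumption, we answer them up to lower-order terms.

\subsection{Preliminaries and Related Work}\label{sec:prelim}

Throughout, $U$ is a set of $n$ distinct points of $\R^d$ with rational coordinates, and $L\ge\max\{n,d\}$ is its encoding length. We write $|\cdot|$ for the Euclidean norm. Given a finite set $F$ of facilities, a point $q$ \emph{wins} a user $v$ if $|v-q|<|v-f|$ for all $f\in F$.

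\begin{definition}[The game $VG(k,l)$]
First $\pone$ selects a set $F\subset\R^d$ of $k$ points. Then $\ptwo$ selects $l$ points outside $F$. The payoff of $\ptwo$ is the number of users won by at least one of its points, and the other users form the payoff of $\pone$. We denote by $\V_l(F)$ the largest payoff that $\ptwo$ can obtain against $F$. The placement $F$ is \emph{winning} if $\V_l(F)<n/2$.
\end{definition}

Clearly $\V_l(F)\le l\,\V_1(F)$. Extra facilities never hurt $\pone$, so we allow $|F|\le k$. A \emph{$\rho$-factor approximation} is a placement whose payoff $n-\V_l(F)$ is at least $1/\rho$ times the best possible.

De Berg, Kisfaludi-Bak and Mehr~\cite{bkm} proved that the planar game is $\Sigma_2^P$-hard when $k$ and $l$ are part of the input, and that the game is solvable in polynomial time when $k$, $l$ and $d$ are fixed. De Berg and van Wordragen~\cite{bw} lowered the planar constant $42$ to $20\frac58$. They also showed that four facilities secure half of the users in the plane against one rival, and this number has since been reduced to three~\cite{three}.

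Bounds that do not depend on the dimension come from social choice. Jiang, Munagala and Wang~\cite{jmw} proved that every election has a committee of $k$ candidates such that no outsider is preferred to the whole committee by more than $O(n/k)$ voters. The constants were improved by Charikar et al.~\cite{clrvw} and by Song, Nguyen and Lin~\cite{snl}, who showed that five candidates keep every outsider below $0.47n$. These theorems carry over to our game. Take finer and finer finite subsets of $\conv U$ as candidates, break ties arbitrarily, and pass to a limit point of the committees. A reply to the limit may be assumed to lie in $\conv U$, and then a nearby candidate wins the same users against a nearby committee. Hence, in every dimension,
\begin{equation}\label{eq:exist}
\min_{|F|=k}\V_l(F)=O(l\,n/k).
\end{equation}

This argument gives no efficient algorithm when $d$ is large, because the candidate sets have exponential size. Even the best reply to a single facility is NP-hard to find, as it is the densest hemisphere problem~\cite{jp}. An approximate centerpoint~\cite{cemst} can be found in polynomial time, but it only guarantees $\Omega(n/d^2)$ users. Algorithms for proportionally fair clustering~\cite{cflm,ms} work in high dimension, but they only control the users whose distance the rival improves by a constant factor. We know of no earlier algorithm, polynomial in both $n$ and $d$, that secures a constant fraction of the users with a constant number of facilities.

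Our lower bounds assume the \emph{randomized Exponential Time Hypothesis} (randomized ETH). It says that no bounded-error randomized algorithm decides 3-SAT formulas with $m$ clauses in time $2^{o(m)}$ (see~\cite{ipz}). With $d$ part of the input, we prove the following.
\begin{enumerate}
\item In expected polynomial time, $\pone$ can place two facilities that keep a constant fraction of the users against one rival facility. This gives a constant-factor approximation for $VG(k,1)$ for all $k\ge 2$ (Theorem~\ref{thm:two}).
\item In expected time $2^{O(\log^{11}k)}L^{O(1)}$, player $\pone$ can place $k$ facilities that hold $\ptwo$ to a $(1+o(1))\frac{l}{2\ln k}$ fraction of the users, as $k\to\infty$ (Theorem~\ref{thm:main}).
\item Under randomized ETH, no polynomial-time algorithm always holds $\ptwo$ to a $(1-o(1))\min\{1,\frac{l}{2\ln k}\}$ fraction, even when $k$ and $l$ are fixed (Theorem~\ref{thm:hard} and Corollary~\ref{cor:share}).
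\end{enumerate}
Under randomized ETH, the best polynomial-time approximation factor for $VG(k,1)$ is therefore $1+\frac{1+o(1)}{2\ln k}$ (Corollary~\ref{cor:factor}), and the number of facilities needed to win against $l$ rivals in polynomial time is $e^{(1+o(1))l}$ (Corollary~\ref{cor:win}). The constants in our upper bounds are large, and Theorem~\ref{thm:main} is informative only for very large $k$.

Here is an informal explanation of the quantity $2\ln k$. Suppose the users look like a standard Gaussian in every direction that $\pone$ is able to find. With $k$ such directions, $\pone$ can offer a typical user a projection of about $\sqrt{2\ln k}$. A direction that $\pone$ cannot find still has variance one. It can put a $1/(2\ln k)$ fraction of the users above that height, and no more. The algorithm shows that every set of users can be defended this well, whatever its clusters and scales. The reduction shows that such a direction can be hidden.

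Section~\ref{sec:alg} contains the algorithms and Section~\ref{sec:hard} contains the lower bounds. Section~\ref{sec:conclusion} lists some open problems.

\section{Approximate Solutions for $VG(k,l)$ in Any Dimension}\label{sec:alg}

Subsection~\ref{sec:balance} introduces a seminorm adapted to the users. We apply it to $VG(2,1)$ in Subsection~\ref{sec:two} and to the general game in Subsections~\ref{sec:cand} and~\ref{sec:general}. The algorithms are of Las Vegas type: their output always satisfies the stated bound. Square roots, eigenvectors and Gaussian samples are computed to polynomially many bits, and the inequalities that involve them leave room for this.

\subsection{A Balanced Seminorm}\label{sec:balance}

For a positive semidefinite matrix $X$, let $\|w\|_X=\sqrt{w^TXw}$. The convex program in the next proof is known from fair dimensionality reduction~\cite{fairpca}. It plays a role similar to Forster's transform~\cite{forster}, which we cannot use because it changes distances.

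\begin{lemma}\label{lem:balance}
Let $W$ be a finite multiset of nonzero rational vectors, let $m\ge1$ be an integer and let $0<\epsilon\le1$. In time polynomial in $m$, $1/\epsilon$ and the length of $W$, we can compute a matrix $0\preceq X\preceq I$ with $\tr X\le m$ and $\|w\|_X>0$ for all $w\in W$, and vectors $b_1,\dots,b_m$ of norm at most $1$, such that for every $y\in\R^d$,
$$\sum_{w\in W}\frac{\ip{w}{y}^2}{\|w\|_X^2}\le(1+\epsilon)\,|W|\,\min\Big\{|y|^2,\ \frac{|y|^2}{m}+\max_j\ip{b_j}{y}^2\Big\}.$$
The entries of the $b_j$ are dyadic numbers with $O(\log(2dm/\epsilon))$ bits.
\end{lemma}

\begin{proof}
Maximize the concave function $\sum_w\ln\|w\|_X^2$ over $\mathcal K=\{X:0\preceq X\preceq I,\ \tr X\le m\}$. Its gradient is $M(X)=\sum_w ww^T/\|w\|_X^2$. At a maximizer $X^*$ we have
\begin{equation}\label{eq:kkt}
\tr(M(X^*)Y)\le\tr(M(X^*)X^*)=|W|\qquad\text{for all }Y\in\mathcal K .
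\end{equation}
Taking for $Y$ the projection onto $w$ gives $\|w\|_{X^*}^2\ge|w|^2/|W|$. We may therefore add the constraints $\|w\|_X^2\ge|w|^2/(2d|W|)$, which make the objective Lipschitz. The ellipsoid method~\cite{gls} then finds a rational $X\in\mathcal K$ whose value is within $\epsilon^2/50$ of the maximum.

Put $a_w=\|w\|_X^2/\|w\|_{X^*}^2$. By~\eqref{eq:kkt}, $\sum_w a_w\le|W|$. Hence $\sum_w(a_w-1-\ln a_w)\le\epsilon^2/50$. Every term is nonnegative, and $a-1-\ln a\ge(1-a)^2/2$ for $a\le1$. So $a_w\ge1-\epsilon/5$ for all $w$, which gives $M(X)\preceq(1+\epsilon/4)M(X^*)$.

All orthogonal projections of rank at most $m$ lie in $\mathcal K$. By~\eqref{eq:kkt}, the $m$ largest eigenvalues of $M(X)$ thus have sum at most $(1+\epsilon/4)|W|$, and every other eigenvalue is at most $(1+\epsilon/4)|W|/m$. Let $b_1,\dots,b_m$ be orthonormal eigenvectors for the $m$ largest eigenvalues, with $b_j=0$ for $j>d$. Expanding $y^TM(X)y$ in an eigenbasis gives both bounds, with $\epsilon/4$ in place of $\epsilon$. The remaining slack in the term $|y|^2/m$ absorbs the error of computing and rounding the $b_j$.
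\end{proof}

Apply Lemma~\ref{lem:balance} with $m=1$ and $\epsilon=1/n$ to the $n(n-1)$ differences of users. We obtain a matrix $X_0$ with $\tr X_0\le1$. Its seminorm, which we denote by $\|\cdot\|_0$, satisfies
\begin{equation}\label{eq:pairs}
\sum_{v\ne v'}\frac{\ip{v-v'}{y}^2}{\|v-v'\|_0^2}\le n^2|y|^2\qquad\text{for all }y\in\R^d,
\end{equation}
where the sum is over ordered pairs of users.

\subsection{An Approximate Solution for $VG(2,1)$}\label{sec:two}

If the users are the vertices of a simplex, a single facility keeps at most one of them. We show that two facilities keep a constant fraction on every input, and can be found efficiently. (The existence of two facilities that keep $n/4$ users follows from~\cite{snl}.) We first choose weights and an origin.

\begin{lemma}\label{lem:weights}
Let $n\ge2$. After translating and scaling $U$, we can find in expected polynomial time a unit vector $e$ and weights $0<\omega_v\le4$ such that
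$$\sum_v\omega_v=n,\qquad \sum_v\omega_vv=0,\qquad \sum_v\omega_v|\ip ve|\ge\frac n6,$$
and $\sum_v\omega_v^2\ip vy^2\le64n|y|^2$ for all $y$.
\end{lemma}

\begin{proof}
Let $h=\lfloor n/2\rfloor+1$. Let $s_v>0$ be the smallest radius of a closed $\|\cdot\|_0$-ball around $v$ that contains at least $h$ users, and put $\omega_v=1/s_v$. Translate and scale $U$ so that the two equalities hold. This preserves~\eqref{eq:pairs}. If $s$ is the smallest of the radii, then every user $v$ in a ball attaining it has $s_v\le2s$. So $n\ge h/(2s)$, and all weights are at most $1/s\le4$.

Any two of the balls share a user, so $\|v-v'\|_0\le s_v+s_{v'}$. For $v\ne v'$ this gives
$$\omega_v\omega_{v'}=\frac{\omega_v+\omega_{v'}}{s_v+s_{v'}}\le\frac8{\|v-v'\|_0}.$$
Since $\omega_v\ip vy=\frac1n\sum_{v'}\omega_v\omega_{v'}\ip{v-v'}y$, the last claim follows from the Cauchy--Schwarz inequality and~\eqref{eq:pairs}.

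Fewer than $h$ users satisfy $\|v\|_0<s_v/2$. Otherwise, the one among them with the largest $\|v\|_0$ would have $h$ users within distance $2\|v\|_0<s_v$. Hence $\sum_v\omega_v\|v\|_0\ge n/4$. Put $\Phi(y)=\sum_v\omega_v|\ip vy|$, so that $\Phi(y)\le8n|y|$. For a centered Gaussian vector $g$ with covariance $X_0$, we have $\E|g|^2\le1$ and $\E\,\Phi(g)\ge\sqrt{2/\pi}\,n/4>0.199n$. The variable $\Phi(g)-0.18n|g|$ therefore has mean at least $0.019n$, and its positive part has second moment at most $64n^2$. It is thus positive with probability at least $(0.019/8)^2$. After $O(1)$ trials in expectation, $e=g/|g|$ is as required.
\end{proof}

\begin{theorem}\label{thm:two}
In expected time $L^{O(1)}$, we can compute two facilities that give $\pone$ a payoff of at least $n/20000$ in $VG(2,1)$. In particular, they form a constant-factor approximation for $VG(k,1)$, for all $k\ge2$ and all $d$.
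\end{theorem}

\begin{proof}
The case $n=1$ is trivial. Otherwise, apply Lemma~\ref{lem:weights} and let $F=\{e/6,-e/6\}$. Consider a reply $q$ with $|q|=\rho$, and define
$$\Delta_v=\tfrac12\Big(|v-q|^2-\min_{f\in F}|v-f|^2\Big)=\tfrac16|\ip ve|-\ip vq+\tfrac12\rho^2-\tfrac1{72}.$$
By the lemma, $\frac1n\sum_v\omega_v\Delta_v\ge\frac1{72}+\frac12\rho^2$. Suppose that exactly $\alpha n$ users have $\Delta_v\ge10^{-3}$. We bound their contribution by the Cauchy--Schwarz inequality and by $\omega_v\le4$, and obtain
$$\tfrac1{72}+\tfrac12\rho^2\le10^{-3}+8\sqrt\alpha\,\big(\tfrac16+\rho\big)+2\alpha\rho^2 .$$
If $\alpha\le1/20000$, then $8\sqrt\alpha<0.057$. Since $0.057\rho\le0.002+0.41\rho^2$, the right-hand side is then less than $0.0125+0.42\rho^2$, a contradiction. So more than $n/20000$ users stay with $\pone$. The margin $10^{-3}$ allows us to round the two facilities.
\end{proof}

\subsection{A Polynomial Number of Candidate Locations}\label{sec:cand}

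Fix an integer $t\ge100$, assume $n\ge t^4$, and put
$$h=\lceil n/t^3\rceil,\qquad N=\lceil e^{t^2/2+8t}\rceil .$$
Note that $h\ge2$ and $2h\le3n/t^3$. We construct a set of candidate locations such that any reply of $\ptwo$ can be replaced by $N+1$ candidates, at the cost of about $n/t^2$ users.

The first step is to locate all large and tight groups of users. A set $A\subseteq U$ is \emph{$s$-concentrated at $c$} if
$$\sum_{v\in A}\ip{v-c}y^2\le s^2|A|\,|y|^2\qquad\text{for all }y.$$
The next lemma is a crude form of list-decodable mean estimation~\cite{csv}, in which one list serves all scales $s$.

\begin{lemma}\label{lem:anchors}
In polynomial time, we can compute a set $Z\subset\conv U$ of at most $n$ points with the following property. If a set of at least $2h$ users is $s$-concentrated at $c$, where $s>0$, then some $z\in Z$ satisfies $|z-c|\le8t^3s$.
\end{lemma}

\begin{proof}
For each user $a$, let $B_a$ consist of $h$ users nearest to $a$ in $\|\cdot\|_0$, and let $z_a$ be their mean. Put $Z=\{z_a:a\in U\}$.

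Let $A$ be $s$-concentrated at $c$, with $|A|\ge2h$. Since $\tr X_0\le1$, the average of $\|v-c\|_0^2$ over $A$ is at most $s^2$. So the set $A'=\{v\in A:\|v-c\|_0\le\sqrt2s\}$ has at least $|A|/2\ge h$ elements. Its mean $c'$ satisfies $|c'-c|\le\sqrt2s$, because the average of $\ip{v-c}y^2$ over $A'$ is at most $2s^2|y|^2$.

Pick $a\in A'$. All of $A'$ is within $\|\cdot\|_0$-distance $2\sqrt2s$ of $a$, and hence so is all of $B_a$. Thus $\|v-v'\|_0\le6s$ for $v\in A'$ and $v'\in B_a$. For a unit vector $y$, inequality~\eqref{eq:pairs} gives
$$\ip{c'-z_a}y^2\le\frac1{|A'|\,h}\sum_{v\in A'}\sum_{v'\in B_a}\ip{v-v'}y^2\le\frac{36s^2n^2}{h^2}\le36t^6s^2 .$$
Therefore $|z_a-c|\le6t^3s+\sqrt2s\le8t^3s$.
\end{proof}

The second step prepares a defence around a given center. It assigns a height $\kappa_v$ to each user. A direction that is orthogonal to a few special vectors lifts few users above their heights, whereas $N$ random directions together lift almost all of them.

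\begin{lemma}\label{lem:frame}
Given a rational point $c$, we can compute vectors $b_1,\dots,b_{t^4}$ and a set $E$ of at most $N+1$ vectors, all of norm at most $1$ and with $0\in E$, such that the following holds. There are numbers $\kappa_v$, positive for $v\ne c$ and zero for $v=c$, such that for every $y$:
\begin{enumerate}
\item[(a)] $\displaystyle\sum_{v\ne c}\ip{v-c}y^2/\kappa_v^2\le\Big(1+\frac1t\Big)\frac n{t^2}\Big(|y|^2+t^4\max_j\ip{b_j}y^2\Big)$;
\item[(b)] $\displaystyle\sum_{v\ne c}\ip{v-c}y^2/\kappa_v^2\le2nt^2|y|^2$;
\item[(c)] for all but at most $n/t^3$ users $v$, some $e\in E$ has $\ip{v-c}e\ge(1+1/t)\kappa_v$.
\end{enumerate}
The expected running time is polynomial in $N$, $L$ and the length of $c$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:balance} to the nonzero vectors $v-c$, with $m=t^4$ and $\epsilon=1/t$. Put $\kappa_v=\|v-c\|_X/t$. This gives (a) and (b).

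Draw $N$ independent copies of $e=X^{1/2}g/(t^2+4t)$, where $g$ is a standard Gaussian vector. Let $E$ consist of $0$ and the copies of norm at most $1$. Fix $w=v-c\ne0$. Write $g=g_1u+g'$, where $u=X^{1/2}w/\|w\|_X$ is a unit vector and $g'\perp u$. Then $g_1$ and $g'$ are independent. Since $\E|X^{1/2}g'|^2\le t^4$, Markov's inequality gives $|X^{1/2}g'|\le t^2+t$ with probability at least $1/(t+1)$. Also, $g_1\in[t+6,t+7]$ with probability at least $\frac13e^{-(t+7)^2/2}$. When both events occur, $X\preceq I$ yields
$$|e|\le\frac{t^2+2t+7}{t^2+4t}<1,\qquad \ip we=\frac{g_1\|w\|_X}{t^2+4t}\ge\frac{t+6}{t+4}\,\kappa_v>\Big(1+\frac1t\Big)\kappa_v .$$
The probability that none of the $N$ copies works for $v$ is at most $\exp\big(-e^{t-25}/(3t+3)\big)\le1/(2t^3)$. So (c) holds with probability at least $1/2$. We check (c) and repeat if it fails.
\end{proof}

Part (a) is useful against a reply $q$ only if $q-c$ is nearly orthogonal to the $b_j$. If it is not, then a step along some $b_j$ brings $c$ closer to $q$. We do not know $q$, so we explore all short sequences of such steps. Lemma~\ref{lem:anchors} supplies starting points from which a number of steps depending only on $t$ is enough.

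\begin{proposition}\label{prop:cand}
In expected time $2^{O(t^{21})}L^{O(1)}$, we can compute a set $C\subset\R^d$ of size $2^{O(t^{21})}L^{O(1)}$ with the following property. For every $q\in\R^d$ there is a set $S\subseteq C$ with $|S|\le N+1$ such that all but at most $n/t^2+5n/t^3$ users $v$ satisfy
$$\min_{x\in S}|v-x|\le|v-q| .$$
\end{proposition}

\begin{proof}
\emph{Construction.} Let $r_0$ be the largest power of two such that any two users are at distance at least $nr_0$. The \emph{scales} are $r_0,2r_0,4r_0,\dots$, up to the first one that exceeds the diameter of $U$. There are $L^{O(1)}$ scales. Let $Z$ be the set from Lemma~\ref{lem:anchors}.

For each $z\in Z$ and each scale $r$, put $\lambda=r/t^{10}$ and build a tree of depth $t^{20}$ with root $z$. At each node $c$, apply Lemma~\ref{lem:frame}. The children of $c$ are the points $c\pm\lambda b_j$. The node contributes to $C$ the points
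$$c+i\lambda e\qquad(e\in E,\quad i=0,1,\dots,2t^{10}).$$
Each tree has $2^{O(t^{21})}$ nodes. The number of bits in the $b_j$ does not depend on $c$, so all nodes have length polynomial in $L$ and $t$. The bounds on time and size follow.

\emph{Choice of $S$.} Replacing $q$ by its nearest point in $\conv U$ increases no distance to a user, so assume $q\in\conv U$. Let $r$ be the smallest scale for which some $z\in Z$ has $|q-z|\le r$. We walk down the tree of $z$ and $r$. If the current node $c$ has $|\ip{b_j}{q-c}|>\lambda$ for some $j$, then one of its children $c'=c\pm\lambda b_j$ has $|q-c'|^2<|q-c|^2-\lambda^2$, and we move there. Since $r^2=t^{20}\lambda^2$, the walk stops after fewer than $t^{20}$ steps. At the final node $c$,
$$\rho:=|q-c|\le r\qquad\text{and}\qquad\max_j|\ip{b_j}{q-c}|\le\lambda .$$
From now on, $E$ and $\kappa_v$ refer to this node. Let $\rho'$ be the smallest multiple of $\lambda$ that is at least $\rho+t^2\lambda$. Then $\rho'-\rho\le2t^2\lambda$ and $\rho'\le2r$. Put $S=\{c+\rho'e:e\in E\}$. This set lies in $C$ and contains $c$.

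\emph{Analysis.} Call a user $v$ \emph{regular} if it satisfies the condition in Lemma~\ref{lem:frame}(c) and also $\ip{v-c}{q-c}\le\kappa_v\rho'$. Since $\rho^2+t^4\lambda^2\le\rho'^2$, part (a) with $y=q-c$ shows that the second condition fails for at most $(1+1/t)n/t^2$ users. So at most $n/t^2+2n/t^3$ users are not regular.

Let $v$ be regular, let $e$ be its vector from (c), and put $x=c+\rho'e$. Then
\begin{align*}
|v-q|^2-|v-x|^2&\ge2\rho'\ip{v-c}e-2\ip{v-c}{q-c}-(\rho'^2-\rho^2)\\
&\ge2\rho'\big(\kappa_v/t-2t^2\lambda\big).
\end{align*}
This is nonnegative unless $v$ belongs to $A=\{v:\kappa_v<2r/t^7\}$. To deal with $A$, we consider two cases.
\begin{enumerate}
\item Suppose $\rho\ge r/4$. Every regular $v\in A$ is closer to $c$ than to $q$, because
$$|v-q|^2-|v-c|^2\ge\rho^2-2\kappa_v\rho'\ge r^2/16-8r^2/t^7>0 .$$
\item Suppose $\rho<r/4$. We claim that $|A|<2h$. Otherwise $n\le t^3|A|/2$, and part (b) gives, for all $y$,
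$$\sum_{v\in A}\ip{v-c}y^2\le\frac{4r^2}{t^{14}}\cdot2nt^2|y|^2\le\frac{4r^2}{t^9}|A|\,|y|^2 .$$
So $A$ is $s$-concentrated at $c$, with $s=2r/t^{9/2}$. By Lemma~\ref{lem:anchors}, some point of $Z$ is within $16r/t^{3/2}<r/4$ of $c$, and hence within $r/2$ of $q$. The choice of $r$ now forces $r=r_0$. But concentration also gives $|v-c|\le s\sqrt n$ for each $v\in A$. Two distinct users of $A$ are then at distance at most $2s\sqrt n<nr_0$, which contradicts the choice of $r_0$.
\end{enumerate}
In both cases, the required inequality fails for at most $2h\le3n/t^3$ regular users.
\end{proof}

\subsection{Bounds for $VG(k,l)$}\label{sec:general}

It remains to defend against an explicit list of candidates. The next lemma is a simple version of a known technique from committee selection~\cite{cjmw,jmw,clrvw,snl}: find a lottery that no candidate beats by much, then give most voters one of their favourite outcomes of that lottery. We include the proof because we need one exceptional set that serves all candidates.

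\begin{lemma}\label{lem:select}
Given a finite set $C$ of rational points and rational $\eta,\beta\in(0,1)$, we can compute in polynomial time a set $F\subseteq C$ with $|F|\le\lceil(2/\eta)\ln(1/\beta)\rceil$ and a set $U_0$ of at most $\beta n$ users, such that every $x\in C$ wins at most $\eta n$ users of $U\setminus U_0$ against $F$.
\end{lemma}

\begin{proof}
For a probability distribution $\pi$ on $C$, let $\pi_v(x)=\pi\{y:|v-y|\le|v-x|\}$ and
$$\Psi(\pi,x)=\sum_v\max\{0,\eta-\pi_v(x)\}.$$
If $x$ is drawn from $\pi$, then $\Pr[\pi_v(x)\le s]\le s$ for all $s\ge0$, so $\E\,\Psi(\pi,x)\le\eta^2n/2$. Thus every distribution of $x$ has an answer $\pi$ of expected cost at most $\eta^2n/2$. Since $\Psi$ is convex in $\pi$, the minimax theorem gives one $\pi$ with $\Psi(\pi,x)\le\eta^2n/2$ for all $x\in C$. We find it by linear programming. For each $x$, at most $\eta n$ users then have $\pi_v(x)\le\eta/2$.

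Say that $f\in C$ \emph{covers} $v$ if $\pi\{y:|v-y|<|v-f|\}\le\eta/2$. The points that cover a given user have mass at least $\eta/2$. So some point always covers an $\eta/2$ fraction of the users not yet covered. Choose $F$ greedily, until the set $U_0$ of uncovered users has size at most $\beta n$. If $x$ wins a covered user $v$, then $x$ is strictly closer to $v$ than a point that covers $v$. Hence $\pi_v(x)\le\eta/2$.
\end{proof}

\begin{theorem}\label{thm:main}
Given $U$ and $k\ge2$, we can compute in expected time $2^{O(\log^{11}k)}L^{O(1)}$ a set $F$ of at most $k$ facilities such that, for all $l\ge1$,
$$\V_l(F)\le\Big(1+O\Big(\frac1{\sqrt{\ln k}}\Big)\Big)\frac{l}{2\ln k}\,n .$$
All hidden constants are absolute.
\end{theorem}

\begin{proof}
Let $t$ be the largest integer with $t^2/2+9t\le\ln k$, so that $t=\sqrt{2\ln k}-O(1)$. If $t<100$, then $k$ is bounded by an absolute constant and the claim is trivial. If $n\le k$, take $F=U$. Otherwise $n\ge t^4$, and we compute the set $C$ of Proposition~\ref{prop:cand}. Apply Lemma~\ref{lem:select} with $\beta=1/t^3$ and $\eta=\beta/(N+1)$. Then
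$$|F|\le\lceil6t^3(N+1)\ln t\rceil\le e^{t^2/2+9t}\le k .$$
Let $q$ be any reply, and let $S$ be its set from Proposition~\ref{prop:cand}. A user won by $q$ is an exception in that proposition, or lies in $U_0$, or is a user of $U\setminus U_0$ won by some point of $S$. Therefore
$$\V_1(F)\le\frac n{t^2}+\frac{5n}{t^3}+\beta n+(N+1)\eta n=\frac n{t^2}+\frac{7n}{t^3}.$$
The theorem follows from $\V_l(F)\le l\,\V_1(F)$.
\end{proof}

\section{Hardness of $VG(k,l)$ in Unbounded Dimension}\label{sec:hard}

We turn a 3-SAT formula into a distribution of users. If the formula is unsatisfiable, the users have an almost Gaussian tail at a prescribed height in every direction. If it is satisfiable, some directions nearly attain Chebyshev's bound at that height. A good placement must then contain a facility in whose direction the tail is heavier than Gaussian, and this can be detected.

\subsection{Product Vectors}

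For a Hermitian operator $0\preceq M\preceq I$ on $\mathbb C^D\otimes\mathbb C^D$, let $h_{\mathrm{Sep}}(M)$ be the maximum of $\tr(M(\sigma\otimes\sigma'))$ over positive semidefinite $\sigma,\sigma'$ of trace one. We use the following result~\cite[Lemmas 6 and 7, Corollaries 12 and 14]{hm}, which builds on~\cite{abdfs}.

\begin{theorem}[Harrow and Montanaro (2013)]\label{thm:hm}
Fix $\delta>0$. A 3-SAT formula with $m$ clauses can be mapped to an operator $0\preceq M\preceq I$ on $\mathbb C^D\otimes\mathbb C^D$, with $D=2^{\sqrt m\,\mathrm{polylog}\,m}$, such that $h_{\mathrm{Sep}}(M)=1$ if the formula is satisfiable and $h_{\mathrm{Sep}}(M)\le\delta^2$ otherwise. The operator can be computed to precision $1/\mathrm{poly}(D)$ in time $\mathrm{poly}(D)$.
\end{theorem}

Barak et al.~\cite{bbhksz} used this theorem to show that fourth moments of projections are hard to approximate. Hopkins and Li~\cite{hl} derived related hardness results in robust statistics from small-set expansion. To obtain the exact constant, we need much finer control of the tails in both cases. We first pass to real vectors.

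\begin{lemma}\label{lem:real}
The operator $M$ of Theorem~\ref{thm:hm} yields a real inner product space $R$ of dimension $D^2$ and a symmetric operator $K$ on $R\otimes R$, of norm at most $1$, with the following properties. If the formula is satisfiable, then $K(a\otimes b)=a\otimes b$ for some unit vectors $a,b$. Otherwise, $|K(a\otimes b)|\le\delta$ for all unit vectors $a,b$.
\end{lemma}

\begin{proof}
Let $R$ be the space of Hermitian $D\times D$ matrices with the Frobenius norm. Then $R\otimes R$ is the space of Hermitian operators on $\mathbb C^D\otimes\mathbb C^D$. The map $K(Y)=MYM$ is symmetric and has norm at most $1$. If $h_{\mathrm{Sep}}(M)=1$, then $M$ fixes a product $\alpha\otimes\beta$ of unit vectors, and we take $a=\alpha\alpha^*$ and $b=\beta\beta^*$. In general, for unit $a,b\in R$ the matrices $a^2$ and $b^2$ are positive semidefinite of trace one. Hence
$$|M(a\otimes b)M|^2\le|(a\otimes b)M|^2=\tr\big(M^2(a^2\otimes b^2)\big)\le h_{\mathrm{Sep}}(M),$$
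which proves the second property.
\end{proof}

\subsection{A Distribution of Users with Hidden Directions}

Fix an integer $r\ge1$. Let $H_1,\dots,H_r$ be copies of $R\otimes R$, and let $g_i\in H_i$ be independent standard Gaussian vectors. For a nonempty set $S\subseteq\{1,\dots,r\}$, put $H_S=\bigotimes_{i\in S}H_i$ and $g_S=\bigotimes_{i\in S}g_i$, with the factors in increasing order. The space $H_S$ is a tensor product of $2|S|$ copies of $R$. On it we define
$$K_S=I_R\otimes K^{\otimes(|S|-1)}\otimes I_R .$$
Thus one copy of $K$ links the second half of each $H_i$ to the first half of the next factor. The operator $K_S$ is symmetric and has norm at most $1$. Our random user is
$$\xi=(K_Sg_S)_{S\ne\emptyset}\in\bigoplus_{S\ne\emptyset}H_S .$$
It lives in dimension $d=(1+D^4)^r-1$.

We begin with unsatisfiable formulas. The next lemma rests on the principle that a Gaussian chaos with small contractions is nearly Gaussian~\cite{np}. We prove the form we need directly.

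\begin{lemma}\label{lem:no}
Let $p\ge2$ be even and let $\delta\le(2^pp!)^{-r}$. If the formula is unsatisfiable, then every unit vector $y$ satisfies $\Pr[\ip\xi y\ge\sqrt p\,]\le3e^{-p/2}$.
\end{lemma}

\begin{proof}
Write $y=(y_S)$ and $T_S=K_Sy_S$. Then $\ip\xi y=\sum_S\ip{T_S}{g_S}$ and $\sum_S|T_S|^2\le1$.

Split $S$ into two nonempty parts $A$ and $B$. We claim that $T_S$, viewed as a linear map from $H_A$ to $H_B$, has operator norm at most $\delta$. Let $\phi\in H_A$ and $\psi\in H_B$ be unit vectors. Some two consecutive elements of $S$ lie in different parts. Let $K'$ be the copy of $K$ that links them, extended by the identity to $H_S$. The other copies of $K$ have norm at most $1$, so
$$\ip{T_S}{\phi\otimes\psi}^2\le|K'(\phi\otimes\psi)|^2=\tr\big(K^2(\sigma\otimes\sigma')\big).$$
Here $\sigma$ and $\sigma'$ are the partial traces of $\phi\phi^T$ and $\psi\psi^T$, in the appropriate order, onto the two copies of $R$ on which $K'$ acts. Each is a convex combination of matrices $aa^T$ with $|a|=1$. By Lemma~\ref{lem:real}, the right-hand side is at most $\delta^2$. This proves the claim.

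Now expand $\E\ip\xi y^p$ by Wick's formula. A term is given by nonempty sets $S_1,\dots,S_p$ and, for each $i\le r$, a perfect matching of $\{j:i\in S_j\}$. There are at most $(2^pp!)^r$ terms. The matchings of a term form a multigraph on $\{1,\dots,p\}$ with no loops and no isolated vertices. The value of the term is the contraction of $T_{S_1},\dots,T_{S_p}$ along the edges.

Suppose some vertex $j$ has two distinct neighbours. Order the vertices so that one of these neighbours comes before $j$ and the other after it. Contract the tensors in this order. Each step applies one tensor, viewed as a map from its edges towards earlier vertices to its edges towards later vertices, and applies the identity on the other open edges. Every step has operator norm at most $1$. By the claim, the step at $j$ has norm at most $\delta$. So the term has absolute value at most $\delta$, and all such terms together contribute at most $1$.

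In the remaining terms, the vertices form $p/2$ pairs, and the two sets in each pair are equal. These terms sum to $(p-1)!!\,\big(\sum_S|T_S|^2\big)^{p/2}\le(p-1)!!$. Hence $\E\ip\xi y^p\le2(p-1)!!$. Stirling's formula gives $(p-1)!!\le\sqrt2\,(p/e)^{p/2}$, and Markov's inequality completes the proof.
\end{proof}

For satisfiable formulas, the projections of $\xi$ can approximate any function of one Gaussian variable that has mean zero and variance one. We use this for indicator functions.

\begin{lemma}\label{lem:yes}
Let $l\ge1$, $p\ge2$ and $\epsilon>0$, and put $\nu=1/(20p)$. There is an $r$, depending only on $l$, $p$ and $\epsilon$, with the following property. If the formula is satisfiable, then there are vectors $y_1,\dots,y_l$ of norm at most $1$ such that
$$\Pr\Big[\max_j\ip\xi{y_j}>\sqrt p+4\nu\Big]\ge\min\Big\{1,\frac l{p+2}\Big\}-\frac\epsilon4 .$$
\end{lemma}

\begin{proof}
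Take $a,b$ from Lemma~\ref{lem:real} and let $x=b\otimes a$. Then $K_S$ fixes $x_S=x^{\otimes|S|}$ for every $S$. The variables $z_i=\ip{g_i}x$ are independent standard Gaussians, and $\ip{K_Sg_S}{x_S}=z_S:=\prod_{i\in S}z_i$. The monomials $z_S$ are orthonormal. Put $G=(z_1+\dots+z_r)/\sqrt r$.

Let $\varphi$ be a function with $\E\varphi(G)=0$ and $\E\varphi(G)^2=1$. Put $c_S=\E[\varphi(G)z_S]$ and $y=(c_Sx_S)_S$. Then $\ip\xi y=\sum_Sc_Sz_S$, and $|y|\le1$ by Bessel's inequality. Expand $\varphi=\sum_{j\ge1}\varphi_j\He_j/\sqrt{j!}$ in Hermite polynomials, so that $\sum_j\varphi_j^2=1$. The identities
$$e^{\tau G-\tau^2/2}=\sum_j\frac{\tau^j}{j!}\He_j(G),\qquad\E\big[e^{\tau G-\tau^2/2}z_S\big]=(\tau/\sqrt r)^{|S|}$$
show that $c_S=\varphi_j\sqrt{j!}\,r^{-j/2}$ when $|S|=j$. Therefore
$$\E\big(\varphi(G)-\ip\xi y\big)^2=1-\sum_{j=1}^r\varphi_j^2\,\frac{r(r-1)\cdots(r-j+1)}{r^j}.$$
This quantity depends only on $\varphi$ and $r$. By dominated convergence, it tends to $0$ as $r\to\infty$.

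Let $\mu=\min\{1/l,1/(p+2)\}$. Choose $l$ disjoint intervals of Gaussian measure $\mu$ each. For each such interval $J$, apply the above to $\varphi=(\mathbf 1_J-\mu)/\sqrt{\mu(1-\mu)}$. On $J$, this function equals $\sqrt{(1-\mu)/\mu}\ge\sqrt{p+1}\ge\sqrt p+10\nu$. Choose $r$ so large that each of the $l$ approximation errors exceeds $\nu$ with probability at most $\epsilon/(4l)$. Since $G$ lies in one of the intervals with probability $l\mu$, the lemma follows.
\end{proof}

\subsection{Lower Bounds for Polynomial-Time Strategies}

In this subsection, a \emph{polynomial-time strategy} is a randomized algorithm that takes a set $U$ of any dimension, runs in time polynomial in $L$, and outputs at most $k$ rational facilities. The polynomial may depend on $k$ and $l$. The strategy \emph{guarantees} a property if, for every $U$, its output has that property with probability at least $2/3$. For fixed $k$, the algorithms of Section~\ref{sec:alg} become such strategies if we stop them after three times their expected running time.

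\begin{theorem}\label{thm:hard}
Assume randomized ETH. Fix integers $k,l\ge1$, an even integer $p\ge2$, and $\epsilon>0$. No polynomial-time strategy guarantees
$$\V_l(F)\le\Big(\min\Big\{1,\frac l{p+2}\Big\}-3ke^{-p/2}-\epsilon\Big)n .$$
\end{theorem}

\begin{proof}
Suppose such a strategy exists. Take $\nu$ and $r$ from Lemma~\ref{lem:yes}, and then let $\delta=(2^pp!)^{-r}$. These are constants. Given a formula with $m$ clauses, draw $n$ independent copies of $\xi$. Half-spaces in $\R^d$ have VC-dimension $d+1$. So we can choose $n$ polynomial in $d$ such that, with probability at least $0.99$, both of the following hold~\cite{vc}.
\begin{enumerate}
\item[(i)] The fraction of the samples in any half-space is within $\epsilon/(4k)$ of its probability.
\item[(ii)] If the formula is satisfiable, at least $(\min\{1,l/(p+2)\}-\epsilon/2)n$ samples satisfy the event of Lemma~\ref{lem:yes}.
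\end{enumerate}
Let $U$ consist of $n$ distinct rational points, one within distance $\nu$ of each sample. Except with negligible probability, it suffices for this to know $K$ and the Gaussian vectors to precision $1/\mathrm{poly}(D)$. So $U$ is built in time $\mathrm{poly}(D)$. Run the strategy on $U$ and let $F$ be its output.

Fix a rational $\theta\in[\sqrt p+\nu,\sqrt p+2\nu]$. Call a user $v$ \emph{protected} if $\ip vf\ge\theta|f|$ for some nonzero $f\in F$. We can count the protected users in polynomial time. We show that their number reveals whether the formula is satisfiable.
\begin{enumerate}
\item Suppose the formula is unsatisfiable. If $f$ protects $v$, then the sample $\xi$ behind $v$ has $\ip\xi f\ge\sqrt p\,|f|$. By Lemma~\ref{lem:no} and (i), at most $(3ke^{-p/2}+\epsilon/4)n$ users are protected, whatever $F$ is.
\item Suppose the formula is satisfiable. By (ii), at least $(\min\{1,l/(p+2)\}-\epsilon/2)n$ users have $\ip v{y_j}>\theta$ for some $j$. Let $v$ be such a user, and suppose that it is not protected. Then for all $f\in F$,
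$$|v|^2-|v-\theta y_j|^2=2\theta\ip v{y_j}-\theta^2|y_j|^2>\theta^2\ge2\theta|f|-|f|^2\ge|v|^2-|v-f|^2 .$$
So $\ptwo$ wins $v$ by playing $\theta y_1,\dots,\theta y_l$. (If one of these points is repeated or lies in $F$, it can be moved elsewhere at no loss.) If $F$ meets the guarantee, it follows that at least $(3ke^{-p/2}+\epsilon/2)n$ users are protected.
\end{enumerate}
We have decided the formula with bounded error in time $\mathrm{poly}(D)=2^{o(m)}$. This contradicts randomized ETH.
\end{proof}

We now compare Theorems~\ref{thm:main} and~\ref{thm:hard}, beginning with the share of $\ptwo$.

\begin{corollary}\label{cor:share}
Assume randomized ETH. There is an absolute constant $C_0$ such that, for all fixed $k\ge3$ and $l\ge1$, no polynomial-time strategy guarantees
$$\V_l(F)\le\Big(1-C_0\frac{\ln\ln k}{\ln k}\Big)\min\Big\{1,\frac l{2\ln k}\Big\}\,n .$$
\end{corollary}

\begin{proof}
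In Theorem~\ref{thm:hard}, let $p$ be the smallest even integer that is at least $2\ln k+4\ln\ln k$, and let $\epsilon=1/\ln^2k$. Then $3ke^{-p/2}+\epsilon\le4/\ln^2k$. This is at most an $8/\ln k$ fraction of $\min\{1,l/(2\ln k)\}$.
\end{proof}

\begin{corollary}\label{cor:factor}
Let $0<\epsilon<1$, and let $k$ be fixed and sufficiently large in terms of $\epsilon$. Some polynomial-time strategy guarantees a $\big(1+\frac{1+\epsilon}{2\ln k}\big)$-factor approximation for $VG(k,1)$. Under randomized ETH, none guarantees a $\big(1+\frac{1-\epsilon}{2\ln k}\big)$-factor approximation.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:main}, since the optimal payoff is at most $n$. By~\eqref{eq:exist}, a $\rho$-factor approximation leaves $\ptwo$ at most $n-(1-O(1/k))n/\rho\le(\rho-1+O(1/k))n$ users. The second claim now follows from Corollary~\ref{cor:share}.
\end{proof}

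By~\eqref{eq:exist}, a winning placement with $O(l)$ facilities always exists. Under randomized ETH, finding a winning placement in polynomial time takes exponentially more facilities.

\begin{corollary}\label{cor:win}
Let $k(l)$ be the least $k$ for which some polynomial-time strategy guarantees a winning placement in $VG(k,l)$. Then $k(l)\le e^{l+O(\sqrt l)}$ for all $l\ge1$. Under randomized ETH, $k(l)>e^l/(45l)$ for all $l\ge3$.
\end{corollary}

\begin{proof}
The bound of Theorem~\ref{thm:main} is below $n/2$ once $\ln k\ge l+C_1\sqrt l$, for a suitable absolute constant $C_1$. For the lower bound, take $p=2l-4$. Then $l/(p+2)=\frac12+\frac1{2l-2}$. If $k\le e^l/(45l)$, then $3ke^{-p/2}\le3e^2/(45l)<\frac1{2l}$. For small $\epsilon$, Theorem~\ref{thm:hard} therefore rules out a guarantee of $\V_l(F)\le n/2$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Table~\ref{tab:summary} compares what $\pone$ can achieve in unbounded dimension with and without a limit on its running time. Under randomized ETH, the number of facilities needed for a given guarantee is exponentially larger in the second column of results than in the first.

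\begin{table}[h]
\centering
\begin{tabular}{l|cc}
 & Unlimited time & Polynomial time\\\hline
Worst-case share of $\ptwo$ in $VG(k,1)$ & $\Theta(1/k)$ & $(1+o(1))/(2\ln k)$\\
Approximation factor for $VG(k,1)$ & $1$ & $1+(1+o(1))/(2\ln k)$\\
Facilities needed to win against $l$ rivals & $O(l)$ & $e^{(1+o(1))l}$
\end{tabular}
\caption{The bounds for unlimited time follow from~\cite{bdms,jmw}. For polynomial time, $k$ and $l$ are fixed, the upper bounds are unconditional, and the lower bounds assume randomized ETH.\label{tab:summary}}
\end{table}

Several questions remain. Five facilities win against one rival in every dimension~\cite{snl}, while our bound on $k(1)$ is a very large constant. What is the true value of $k(1)$? How much of the share $1/4$ that two facilities can keep is attainable in polynomial time? Can the running time in Theorem~\ref{thm:main} be made polynomial in $k$ as well? Finally, does the lower bound hold under the weaker assumption $\mathrm{NP}\not\subseteq\mathrm{BPP}$? Our reduction from the gap problem in Theorem~\ref{thm:hm} takes randomized polynomial time, so NP-hardness of that problem for every fixed $\delta$ would be enough.

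\begin{thebibliography}{99}

\bibitem{abdfs} S.~Aaronson, S.~Beigi, A.~Drucker, B.~Fefferman, and P.~Shor. The power of unentanglement. \emph{Theory of Computing}, 5, 2009.

\bibitem{ahn} H.-K. Ahn, S.-W. Cheng, O.~Cheong, M.~Golin, and R.~van Oostrum. Competitive facility location: the Voronoi game. \emph{Theoretical Computer Science}, 310:457--467, 2004.

\bibitem{bbd} A.~Banik, B.~B. Bhattacharya, and S.~Das. Optimal strategies for the one-round discrete Voronoi game on a line. \emph{Journal of Combinatorial Optimization}, 26, 2013.

\bibitem{bdms} A.~Banik, J.-L. De~Carufel, A.~Maheshwari, and M.~Smid. Discrete Voronoi games and $\epsilon$-nets, in two and three dimensions. arXiv:1501.04843, 2015.

\bibitem{bbhksz} B.~Barak, F.~Brand\~ao, A.~Harrow, J.~Kelner, D.~Steurer, and Y.~Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. In \emph{STOC}, 2012.

\bibitem{bkm} M.~de~Berg, S.~Kisfaludi-Bak, and M.~Mehr. On one-round discrete Voronoi games. arXiv:1902.09234, 2019.

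\bibitem{bw} M.~de~Berg and G.~van Wordragen. Improved bounds for discrete Voronoi games. In \emph{WADS}, 2023. Full version: arXiv:2602.16518.

\bibitem{clrvw} M.~Charikar, A.~Lassota, P.~Ramakrishnan, A.~Vetta, and K.~Wang. Six candidates suffice to win a voter majority. In \emph{STOC}, 2025.

\bibitem{csv} M.~Charikar, J.~Steinhardt, and G.~Valiant. Learning from untrusted data. In \emph{STOC}, 2017.

\bibitem{cflm} X.~Chen, B.~Fain, L.~Lyu, and K.~Munagala. Proportionally fair clustering. In \emph{ICML}, 2019.

\bibitem{cjmw} Y.~Cheng, Z.~Jiang, K.~Munagala, and K.~Wang. Group fairness in committee selection. In \emph{EC}, 2019.

\bibitem{cheong} O.~Cheong, S.~Har-Peled, N.~Linial, and J.~Matou\v{s}ek. The one-round Voronoi game. \emph{Discrete \& Computational Geometry}, 31:125--138, 2004.

\bibitem{cemst} K.~Clarkson, D.~Eppstein, G.~Miller, C.~Sturtivant, and S.-H. Teng. Approximating center points with iterative Radon points. \emph{International Journal of Computational Geometry \& Applications}, 6, 1996.

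\bibitem{forster} J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{Journal of Computer and System Sciences}, 65, 2002.

\bibitem{gls} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{hm} A.~W. Harrow and A.~Montanaro. Testing product states, quantum Merlin-Arthur games and tensor optimization. \emph{Journal of the ACM}, 60, 2013. Numbering as in arXiv:1001.0017.

\bibitem{hl} S.~B. Hopkins and J.~Li. How hard is robust mean estimation? In \emph{COLT}, 2019.

\bibitem{hotelling} H.~Hotelling. Stability in competition. \emph{Economic Journal}, 39:41--57, 1929.

\bibitem{ipz} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences}, 63, 2001.

\bibitem{jmw} Z.~Jiang, K.~Munagala, and K.~Wang. Approximately stable committee selection. In \emph{STOC}, 2020.

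\bibitem{jp} D.~S. Johnson and F.~P. Preparata. The densest hemisphere problem. \emph{Theoretical Computer Science}, 6, 1978.

\bibitem{ms} E.~Micha and N.~Shah. Proportionally fair clustering revisited. In \emph{ICALP}, 2020.

\bibitem{np} D.~Nualart and G.~Peccati. Central limit theorems for sequences of multiple stochastic integrals. \emph{Annals of Probability}, 33, 2005.

\bibitem{three} Small weak $\varepsilon$-nets in the plane: the exact constant for three points is $1/2$, and tighter bounds for more. Preprint, arXiv:2612.43873.

\bibitem{snl} H.~Song, T.~Nguyen, and Y.-S. Lin. A few good choices. arXiv:2506.22133, 2025.

\bibitem{fairpca} U.~Tantipongpipat, S.~Samadi, M.~Singh, J.~Morgenstern, and S.~Vempala. Multi-criteria dimensionality reduction with applications to fairness. In \emph{NeurIPS}, 2019.

\bibitem{vc} V.~N. Vapnik and A.~Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory of Probability and its Applications}, 16, 1971.

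\end{thebibliography}

\end{document}
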